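# A Short Runtime Analysis of Adaptive Hypermutation Rates for Jump and Cliff

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Corus, Oliveto and Yazdani (FOGA 2021) introduced artificial immune systems that adapt the exponent of a power-law hypermutation, so that local optima can be left either by a large mutation or by ageing. Their main theorem bounds the expected runtime on Jump and Cliff. We give a short, self-contained proof of these bounds, in which one drift estimate over one time window handles every slope.

The theorem is false as printed, and we prove it with three corrections:

- The Cliff bounds assume $d\le n/4$.
- The Jump bounds assume that the ageing threshold $\tau$ exceeds the adaptation period $\rho$ by a constant factor.
- The Jump bounds gain an additive term $\rho$, which is absorbed when $\rho=O(n\log n)$ and $k\ge2$.

Throughout we assume $\min\{\tau,\rho/2\}\ge 6n\ln n$, which the original hypothesis implies. We also prove that none of the three corrections can be omitted.

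**CCS Concepts:** Theory of computation → Theory of randomized search heuristics.

**Keywords:** artificial immune systems, hypermutations, ageing, parameter adaptation, runtime analysis

## 1 INTRODUCTION

A search heuristic can leave a local optimum by mutating directly to a better solution, or by accepting a worse one and climbing from there. The two routes favour different mutation rates. Power-law mutation makes long jumps reasonably likely, which gives large speed-ups on Jump [7]. On Cliff, however, a long jump may undo an escape that has just been made.

Artificial immune systems (AISs) have an operator for each route: hypermutation for the first and ageing [9] for the second. Local search with ageing is efficient on Cliff [2]. So is ageing combined with hypermutation, provided that large mutations are rare enough and the cliff is at distance below $n/4$ from the optimum [1, Theorem 6].

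Corus, Oliveto and Yazdani [3] reconciled the two routes by adapting the power-law exponent $\beta$. After an improvement $\beta$ is set to $(\log n)^2$, and over $\rho$ failures it decays to $\beta_{\min}$. Their main result [3, Theorem 4] assumes $\tau\ge\rho/2\ge(6+\epsilon)n\log n$ and states the following expected runtimes.

| | $\mathrm{Cliff}_d$ | $\mathrm{Jump}_k$ |
|---|---|---|
| $\beta_{\min}=1$ | $O(\tau (n\log n)^2/d^2)$ | $O\big(k\log n\binom nk\big)$ |
| $\beta_{\min}=1+\epsilon$ | $O(\tau n^2/d^2)$ | $O\big(k^{1+\epsilon}\binom nk\big)$ |

Their proof, the only one we know of, has three stages. A lemma first splits the runtime according to when a reinitialisation occurs. A theorem on unimodal functions then conditions on the value of $\beta$ at every fitness level. Finally, the second slope of Cliff is followed level by level, with separate estimates for mutations of two, three, four to eight, and more than eight bits.

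In this paper we replace these stages by one observation: *a whole climb fits into the $4n\ln n$ iterations that follow a single improvement*. In this window ageing cannot act and $\beta=\omega(\log n)$. One drift estimate therefore completes the climb, and one union bound excludes all mutations that could lead back over the cliff. No conditional expected runtimes, fitness-level sums or cases of small mutation sizes are needed.

The table cannot be proved for all parameters allowed in [3], because it is false for some of them. For both algorithms of [3] and both values of $\beta_{\min}$, Theorem 3 proves the Cliff bounds for $d\le n/4$. It proves the Jump bounds, with an additive term $\rho$, for all $k$ and $\tau\ge(1+\delta)\rho$, where $\delta>0$ is any constant. Each correction concerns a specific step of the original proof:

- That proof does not compare the surviving offspring with the random replacement of its parent.
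- It uses $\tau-\rho\ge\rho/2$, which its hypothesis does not imply.
- It does not count the $\rho$ iterations in which $\beta$ decays.

Theorem 4 gives a counterexample for each omission. The proof of Theorem 3 does not depend on it.

Several ingredients come from earlier work. The two-step escape from the cliff is the one used in [3], following [1, 2]. That $\beta$ stays large for a while after an improvement is noted in [3], and the idea of finishing the second slope before any large mutation occurs appears in [1]. The estimate for the final jump goes back to [7]. Our drift calculation is multiplicative drift [6] combined with Markov's inequality, as in [5]. We use none of these results as a black box.

## 2 PRELIMINARIES

We first define the algorithms of [3] and then the benchmark functions. We write $|x|$ for the number of 1-bits of $x\in\{0,1\}^n$. The symbol $\log$ may be read in base $2$ or $e$, and $n$ is sufficiently large. The parameters $\tau$ and $\rho$ are integers with

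$$\min\{\tau,\rho/2\}\ge 6n\ln n .$$

### 2.1 Algorithms from the Literature

The *state* of the algorithm is a triple $(x,a,\beta)$ consisting of the current solution, its age and the exponent. Initially $x$ is uniformly random, $a=0$, and $\beta\in[\beta_{\min},\beta_{\max}]$ is arbitrary. An iteration has four steps.

1. Increase the age of $x$ by one. Draw $M\in\{1,\dots,n\}$ with probability $p_\beta(M)$, and create $y$ by flipping $M$ distinct, uniformly chosen bits of $x$.
2. If $f(y)>f(x)$, the iteration is an *improvement* and $y$ gets age $0$. Otherwise it is a *failure* and $y$ gets the age of $x$. Update $\beta$ as in Section 2.2.
3. Each of $x,y$ whose age is at least $\tau$ is, independently with probability $1/2$, replaced by a uniformly random string of age $0$.
4. Keep the fitter of the two, breaking ties arbitrarily.

The runtime is the number of evaluations until the optimum is sampled. An iteration uses between one and three evaluations, so we count iterations.

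The probability $p_\beta(M)$ is proportional to $m(M)^{-\beta}$. The Adaptive Fast (1+1) AIS$_\beta$ uses $m(M)=M$, and the Adaptive Fast (1+1) AIS$_{s\beta}$ uses $m(M)=\max\{\min\{M,n-M\},1\}$. Let

$$Z:=3\sum_{i=1}^n i^{-\beta_{\min}} .$$

Then $Z\le3(1+\ln n)$, and $Z=O(1)$ if $\beta_{\min}=1+\epsilon$ for a constant $\epsilon>0$.

For both algorithms, $m(M)\le M$, the function $m$ takes each value at most three times, and $m(M)\ge2$ for $2\le M\le n-2$. The normalising sum thus lies between $1$ and $\min\{Z,\,3+n2^{-\beta}\}$. Hence

$$p_\beta(M)\ge \frac{M^{-\beta}}{Z},\qquad p_\beta(1)\ge\frac1{3+n2^{-\beta}},\qquad p_\beta(M)\le2^{-\beta}\ \text{ for } 2\le M\le n-2. \tag{1}$$

### 2.2 Adaptive Mechanism

Let $\beta_{\max}=(\log n)^2$, $\beta_{\min}\in\{1,1+\epsilon\}$ and $L=\ln(\beta_{\max}/\beta_{\min})$. An improvement sets $\beta$ to $\beta_{\max}$. A failure sets it to $\max\{\beta_{\min},(1-L/\rho)\beta\}$.

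Call a state *fresh* if $a=0$ and $\beta=\beta_{\max}$. Call an iteration *critical* if it starts with $a+1\ge\tau$. The following facts are immediate.

- **(A)** In a non-critical iteration the current fitness increases if there is an improvement, and is unchanged otherwise.
- **(B)** Every improvement ends in a fresh state, since the winner is either $y$ or a new random string.
- **(C)** A critical iteration ends with age $0$ with probability at least $1/4$. Indeed, either it is an improvement, or both strings are replaced with probability $1/4$.

Since $(1-L/\rho)^\rho\le e^{-L}$, any $\rho$ consecutive failures bring $\beta$ to $\beta_{\min}$. Conversely, fix $\theta\in(0,1)$. As $L^2/\rho=o(1)$, during the $\theta\rho$ iterations after a fresh state we have

$$\beta\ge\beta_{\max}(1-L/\rho)^{\theta\rho}\ge(1-o(1))(\log n)^{2(1-\theta)}. \tag{2}$$

### 2.3 Benchmark Functions

Both functions have the unique optimum $1^n$:

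$$\mathrm{Jump}_k(x)=\begin{cases}k+|x| & \text{if } |x|\le n-k \text{ or } |x|=n,\\ n-|x| &\text{otherwise,}\end{cases}$$

$$\mathrm{Cliff}_d(x)=\begin{cases}|x| &\text{if } |x|\le n-d\quad\text{(first slope)},\\ |x|-d+1/2&\text{otherwise}\quad\text{(second slope)}.\end{cases}$$

We call the strings with $n-k$, respectively $n-d$, 1-bits the *local optima*. Their fitness is $f^*=n$ for Jump and $f^*=n-d$ for Cliff, and only $1^n$ is fitter. We measure progress by

$$g(x):=\max\{0,\lceil f^*-f(x)\rceil\}\in\{0,\dots,n\}.$$

This is a non-increasing function of the fitness, and it vanishes exactly at the local optima and at $1^n$. Moreover:

- **(D)** Every $x$ has at least $g(x)$ Hamming neighbours with a smaller value of $g$.

To see this, let $g(x)>0$. If $f$ is Jump and $n-k<|x|<n$, then $g(x)=|x|$, and flipping any 1-bit gains at least one unit of fitness. In all other cases $g(x)\le n-|x|$, and flipping any 0-bit gains one unit.

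## 3 HILLCLIMBING ANALYSIS

In this section $f$ is either $\mathrm{Jump}_k$ or $\mathrm{Cliff}_d$. We fix the window length

$$w:=\lfloor4n\ln n\rfloor,$$

so that $w<\tau$ and $w\le\rho/3$. The first lemma describes the window that follows an improvement.

**Lemma 1.** *Starting from a fresh state, none of the next $w$ iterations is critical. With probability $1-o(1)$, they all have $M\in\{1,n-1,n\}$ and the last of them ends with $g(x)=0$.*

*Proof.* The first claim holds because $w<\tau$. By (2) with $\theta=1/3$, we have $\beta=\omega(\log n)$ throughout the window. By (1), some iteration has $2\le M\le n-2$ with probability at most $wn\cdot n^{-\omega(1)}=o(1)$, and every iteration has $p_\beta(1)\ge0.3$.

Let $x_t$ be the solution after $t$ iterations. By (A), $g(x_t)$ never increases. By (D), it decreases in the next iteration with probability at least $0.3\,g(x_t)/n$. Hence $E[g(x_{t+1})]\le(1-0.3/n)E[g(x_t)]$, and

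$$\Pr(g(x_w)>0)\le E[g(x_w)]\le ne^{-0.3w/n}=O(n^{-1/5}).\qquad\square$$

The second lemma lets us start anywhere. It also leaves $h$ iterations before ageing can act.

**Lemma 2.** *Let $h$ be an integer with $w\le h<\tau$. From any state, with probability $\Omega(1)$, the algorithm reaches a state with $g(x)=0$ and $a<\tau-h$ within $3h$ iterations.*

*Proof.* If $a\ge\tau-h$, then one of the next $h$ iterations is an improvement or is critical. By (B) and (C), with probability at least $1/4$ we thus reach a state with $a<\tau-h$ within $h$ iterations.

If $g(x)=0$ in that state, we are done. Otherwise the next $w$ iterations are non-critical. By (A), (D) and (1), each is an improvement with probability at least $1/(Zn)$ until one occurs. As $w\ge Zn$, we reach a fresh state within $w$ iterations with probability at least $1-1/e$.

By Lemma 1, with probability $1-o(1)$ we then have $g(x)=0$ within $w$ further iterations. When this first holds, an improvement has just occurred, so $a=0$. $\square$

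## 4 MULTIMODAL FUNCTIONS WHERE THE BOUNDS HOLD

We now prove the main theorem. On Cliff the algorithm waits at a local optimum for ageing to act. On Jump it waits for $\beta$ to reach its minimum.

**Theorem 3.** *Consider the Adaptive Fast (1+1) AIS$_\beta$ or the Adaptive Fast (1+1) AIS$_{s\beta}$ with $\beta\in[\beta_{\min},(\log n)^2]$ and $\min\{\tau,\rho/2\}\ge6n\ln n$. Let $\epsilon,\delta>0$ be constants.*

*(a) For $1\le d\le n/4$, the expected runtime on $\mathrm{Cliff}_d$ is*

$$O\!\left(\frac{\tau(n\log n)^2}{d^2}\right)\text{ if }\beta_{\min}=1,\qquad O\!\left(\frac{\tau n^2}{d^2}\right)\text{ if }\beta_{\min}=1+\epsilon.$$

*(b) For $1\le k\le n$ and $\tau\ge(1+\delta)\rho$, the expected runtime on $\mathrm{Jump}_k$ is*

$$O\!\left(\rho+k\log n\binom nk\right)\text{ if }\beta_{\min}=1,\qquad O\!\left(\rho+k^{1+\epsilon}\binom nk\right)\text{ if }\beta_{\min}=1+\epsilon.$$

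*Proof.* Suppose that from every state the optimum is sampled within $B$ iterations with probability at least $q$. Cutting the run into blocks of length $B$ shows that the expected number of iterations is at most $B/q$. We give $B$ and $q$ for each function.

(a) Apply Lemma 2 with $h=w$. Unless the optimum is found, the algorithm then stays on the local optima until a critical iteration begins, which takes at most $\tau$ iterations. Consider the following events in that iteration and the next.

1. The mutation flips a single 0-bit, which has probability at least $d/(Zn)$. If $d=1$ we are done, so let $d\ge2$. The offspring has fitness $n-2d+3/2>n/2$.
2. The offspring survives ageing, and the parent is replaced by a string with at most $n/2$ 1-bits. This has probability at least $1/8$. Since $f(z)\le|z|$ for all $z$, the offspring is selected.
3. In the next iteration a single 0-bit is flipped and the parent is not replaced. This has probability at least $(d-1)/(2Zn)\ge d/(4Zn)$.

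So with probability at least $(d/(Zn))^2/32$ we reach a fresh state with $|x|\ge n-d+2$.

Now suppose that the event of Lemma 1 occurs. Then $|x|\ge n-d+2$ holds throughout the window. Indeed, a one-bit flip stays on the second slope and is accepted only if it adds a 1-bit. A flip of $n-1$ or $n$ bits leaves at most $d-1$ 1-bits, so it is rejected because $d-1<n/2<f(x)$. The window therefore ends with $g(x)=0$ at a string that is not a local optimum, that is, at $1^n$.

We may take $B=O(\tau)$ and $q=\Omega((d/(Zn))^2)$. The expected runtime is $O(\tau Z^2n^2/d^2)$.

(b) Apply Lemma 2 with $h=\lfloor(1+\delta/2)\rho\rfloor$. The following $h$ iterations are non-critical. Until the optimum is found, they are all failures and $x$ remains a local optimum. After $\rho$ of them, $\beta=\beta_{\min}$. By (1), each of the remaining $h-\rho=\Theta(\rho)$ iterations samples the optimum with probability at least

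$$p:=\left(Zk^{\beta_{\min}}\binom nk\right)^{-1}.$$

We may take $B=4h=O(\rho)$ and $q=\Omega(1-(1-p)^{h-\rho})=\Omega(\min\{1,\rho p\})$. The expected runtime is $O(\rho+1/p)$.

Substituting $Z=O(\log n)$ or $Z=O(1)$ gives all four bounds. $\square$

For $k\ge2$, the second term of either bound in (b) is $\Omega(n\log n)$. The term $\rho$ is thus absorbed when $\rho=O(n\log n)$, and the bounds are then exactly those of [3].

## 5 MULTIMODAL FUNCTIONS WHERE THE CORRECTIONS ARE NECESSARY

In this section we show that the three differences between Theorem 3 and [3, Theorem 4] are not caused by our method. We use Hoeffding's inequality [8]: if $X$ is the sum of $M$ values in $\{0,1\}$, drawn independently or uniformly without replacement from a finite population, then

$$\Pr(|X-E[X]|\ge t)\le2e^{-2t^2/M}.$$

**Theorem 4.** *Consider either algorithm with $\beta_{\min}\in\{1,1+\epsilon\}$ and $\min\{\tau,\rho/2\}\ge6n\ln n$. Let $\delta\in(0,1)$ be a constant.*

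*(a) If $(1/4+\delta)n\le d\le(1/2-\delta)n$, the expected runtime on $\mathrm{Cliff}_d$ is $e^{\Omega(n)}$.*

*(b) If $\rho=n^{O(1)}$, the expected runtime on $\mathrm{Jump}_2$ is $\Omega(\rho)$.*

*(c) If $\tau\le(1-\delta)\rho$, the expected runtime on $\mathrm{Jump}_2$ is $\Omega(n^22^{(\log n)^\delta})$.*

*Proof.* By a *sample* we mean the initial string or a replacement made in step 3. A sample is *typical* if its number of 1-bits is within $\gamma n$ of $n/2$, where $\gamma=\delta/2$ in (a) and $\gamma=1/6$ in (b) and (c). Each sample is atypical with probability $e^{-\Omega(n)}$. Selection always has the parent or its replacement available, so the current fitness is never below that of the worst sample so far.

(a) The hypothesis forces $\delta\le1/8$. Typical samples lie on the first slope. While all samples are typical, we therefore have $f(x)\ge(1-\delta)n/2$. A string on the second slope needs at least $3n/4$ 1-bits to have this fitness. A string on the first slope with this fitness has at most $(3/4-\delta)n$ 1-bits and at most $(3/4-\delta)n$ 0-bits.

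Let $x$ be such a string on the first slope, and fix $M$. Then $|y|=|x|-M+2X$, where $X$ is the number of flipped 0-bits, and

$$E[|y|]=(1-M/n)\,|x|+(M/n)(n-|x|)\le(3/4-\delta)n.$$

Hoeffding's inequality gives $\Pr(|y|\ge3n/4)\le2e^{-\delta^2n/2}$. Finding the optimum thus requires an atypical sample or such an offspring, and the probability of this is $e^{-\Omega(n)}$ per iteration.

(b) While all samples are typical and the optimum has not been found, we have $n/3\le|x|\le n-2$. By (1), a mutation then creates the optimum with probability at most

$$2^{-\beta}\Big/\binom n2. \tag{3}$$

Moreover, whenever $|x|\le2n/3$, an iteration is an improvement with probability at least $1/(3Z)$. So with probability $1-o(1)$, the first $n$ iterations contain an improvement but do not find the optimum.

In the $\rho/3$ iterations after the first improvement, (2) shows that (3) is $n^{-\omega(1)}$. By a union bound, with probability $1-o(1)$ these iterations produce neither an atypical sample nor the optimum.

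(c) Let $N=\lfloor\frac14\binom n22^{(\log n)^\delta}\rfloor\le n^3$. We consider the $N$ iterations after the first improvement, and first show that long runs of failures are unlikely.

Take $\tau+n$ consecutive iterations before the optimum is found. Suppose that at least $\tau$ of them have passed, all of them failures with only typical samples. Then either $a\ge\tau$, or the age was reset by a replacement during this run and $x$ still has the fitness of that sample, so that $|x|\le2n/3$.

In the second case, the next iteration is an improvement with probability at least $1/(3Z)$. In the first case, by (C), with probability at least $1/4$ the next iteration gives an improvement, an atypical sample, or the second case. Hence all $\tau+n$ iterations are failures with only typical samples with probability at most

$$(1-1/(12Z))^{\lfloor n/2\rfloor}=e^{-\Omega(n/\log n)}.$$

By a union bound, with probability $1-o(1)$ the $N$ iterations contain neither an atypical sample nor such a run. Each of them then comes at most $\tau+n\le(1-3\delta/4)\rho$ iterations after a fresh state, so (2) gives $\beta\ge(\log n)^\delta$. By (3), the probability that one of the $N$ iterations has such an exponent, follows only typical samples and creates the optimum is at most $1/4$. The runtime is therefore at least $N$ with probability at least $3/4-o(1)$. $\square$

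Each of the following settings is allowed in [3, Theorem 4] and contradicts it, for a sufficiently large constant $C$:

- $d=\lfloor n/3\rfloor$ and $\tau=\rho=\lceil Cn\log n\rceil$, by (a).
- $k=2$, $\rho=n^3$ and $\tau=2\rho$, by (b).
- $k=2$, $\tau=\lceil Cn\log n\rceil$ and $\rho=2\tau$, by (c).

## 6 CONCLUSION

After an improvement, the adaptive algorithms of [3] have enough time to finish a whole slope of Jump or Cliff before ageing or a large mutation can interfere. This gives a short proof of the Cliff bounds for $d\le n/4$, and of the Jump bounds, with an additive $\rho$, for $\tau\ge(1+\delta)\rho$. The thresholds $n/4$ and $\rho$ cannot be relaxed by a constant factor, and the additive term cannot be removed.

We have not treated the boundary cases $d=(1/4+o(1))n$ with $d>n/4$ and, for Jump, $\tau=(1+o(1))\rho$. Nor have we treated $d\ge(1/2-o(1))n$, where random strings may already lie on the second slope. The separate results of [3] on LeadingOnes, Ridge and CliffWithBasin are neither used nor reproved here. Future work could examine whether the same window simplifies the analysis of other settings where ageing is useful, such as Number Partitioning [4].

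## REFERENCES

[1] D. Corus, P. S. Oliveto, and D. Yazdani. 2018. Fast Artificial Immune Systems. In *Proc. of PPSN 2018*, 67–78. Theorem numbers refer to arXiv:1806.00299.

[2] D. Corus, P. S. Oliveto, and D. Yazdani. 2020. When hypermutations and ageing enable artificial immune systems to outperform evolutionary algorithms. *Theoretical Computer Science* 832, 166–185.

[3] D. Corus, P. S. Oliveto, and D. Yazdani. 2021. Automatic Adaptation of Hypermutation Rates for Multimodal Optimisation. In *Proc. of FOGA 2021*. doi:10.1145/3450218.3477305.

[4] D. Corus, P. S. Oliveto, and D. Yazdani. 2019. Artificial Immune Systems Can Find Arbitrarily Good Approximations for the NP-hard Number Partitioning Problem. *Artificial Intelligence* 274, 180–196.

[5] B. Doerr and L. A. Goldberg. 2013. Adaptive Drift Analysis. *Algorithmica* 65, 224–250.

[6] B. Doerr, D. Johannsen, and C. Winzen. 2012. Multiplicative Drift Analysis. *Algorithmica* 64, 673–697.

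[7] B. Doerr, H. P. Le, R. Makhmara, and T. D. Nguyen. 2017. Fast Genetic Algorithms. In *Proc. of GECCO 2017*, 777–784.

[8] W. Hoeffding. 1963. Probability Inequalities for Sums of Bounded Random Variables. *Journal of the American Statistical Association* 58, 13–30.

[9] P. S. Oliveto and D. Sudholt. 2014. On the runtime analysis of stochastic ageing mechanisms. In *Proc. of GECCO 2014*, 113–120.
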